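# A doubly exponential worst case for the smoothing Gauss–Newton method for the generalized HLCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiu and Zhang proved that their smoothing Gauss–Newton method solves the generalized horizontal linear complementarity problem when the linear equations are consistent and the column $P_0$-, row $P_0$- and $R_0$-properties hold. We show that, under these assumptions and in the worst case over starting points, the number of iterations is doubly exponential in the dimension. For every choice of the parameters and every even $n\ge12$, we give a problem with $0$–$1$ matrices and integer right-hand side entries of size $O(n)$. From a small open set of starting points, its residual stays at least $1$ for $2^{3^{n/2-5}}$ iterations. For integer data, the top exponent is sharp up to an additive $O(\log n)$ when the data, the number of equations and the starting point are polynomially bounded. The cause is the gradient test that controls the smoothing parameter: a residual test gives a singly exponential upper bound.

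*MSC:* 90C33; 65H10; 90C60

*Keywords:* Generalized horizontal linear complementarity problem; Smoothing Gauss–Newton method; Iteration complexity; Lower bound

## 1. Introduction

Given $A,B\in\mathbb R^{m\times n}$ with $m\ge n$ and $q\in\mathbb R^m$, the generalized horizontal linear complementarity problem (HLCP) asks for $w=(x,y)$ with

$$Ax-By=q,\qquad x\ge0,\quad y\ge0,\quad x^{\rm T}y=0.\tag{1}$$

Xiu and Zhang [14] apply damped Gauss–Newton steps to a smoothed Fischer–Burmeister reformulation of (1). By their Theorem 11(b), the residual tends to zero from every starting point under the following assumption.

**(A)** The pair $\{A,B\}$ has the column $P_0$-, row $P_0$- and $R_0$-properties, and $q$ lies in the range of $[A,-B]$.

Their analysis does not bound the number of iterations. Their method lowers the smoothing parameter $\mu$ when the *gradient* of the least-squares function has norm at most $\gamma\mu$. This test suits overdetermined systems, whose residual need not vanish, and it is also common in smoothing methods for nonsmooth minimization [4]. A related Gauss–Newton method for the extended LCP appears in [9].

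Burke and Xu [3] bound the iterations of a noninterior path-following method for $P$-matrices. For general nonlinear systems, upper bounds for Gauss–Newton methods under uniform nondegeneracy are given in [5], and lower bounds in [15]. For the LCP, pivoting methods can be exponential [11], and a damped Newton-min method can need $n$ iterations [6]. Log-barrier methods can be exponential on linear programs with doubly exponential coefficients [1]. We know of no doubly exponential lower bound for a Newton-type complementarity method. Enumerating the complementary cones solves (1) with only $2^n$ linear programs.

Section 2 derives a sign property from (A), and Section 3 recalls the method. In Section 4 we prove the main result, a lower bound of $(R/2)^{3^{n/2-5}}$ iterations on integer data of size $O(R)$. It holds for even $n\ge12$, for $R$ above a constant multiple of $n$, and for specially chosen starting points. Section 5 gives a nearly matching upper bound and shows that the gradient test is responsible. Section 6 contains final remarks, including an answer to a question in [14] about monotone problems.

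The construction combines two familiar effects. Stationary points are solutions under $P_0$ conditions [7,14], but repeated powering, as in extremal examples for Łojasiewicz inequalities [10], gives non-solutions with doubly exponentially small gradient. Near such a point the test drives $\mu$ to a comparable size. The Jacobian is then almost singular, and the line search stalls in the manner observed by Powell [12] and by Ascher and Osborne [2]. The main task is to steer the discontinuous iteration to that point from a prescribed $\mu_0$.

We write $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on the five parameters of the method and may change from line to line. Arithmetic is exact.

## 2. Consequences of the $P_0$- and $R_0$-properties

**Definition 1.** Call $(u,v)\in\mathbb R^{2n}$ *reversing* if it is nonzero and, for each $i$, either $u_iv_i<0$ or $u_i=v_i=0$. The pair $\{A,B\}$ has

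- the *column $P_0$-property* if no solution of $Au=Bv$ is reversing;
- the *row $P_0$-property* if no vector $(A^{\rm T}h,B^{\rm T}h)$ is reversing;
- the *$R_0$-property* if (1) with $q=0$ has only the zero solution.

For positive diagonal matrices $D,\bar D$, put
$$Q=\begin{bmatrix}A&-B\\ D&\bar D\end{bmatrix}.$$
By [14, Theorem 3], the column $P_0$-property holds exactly when every such $Q$ has full column rank. If the rows of $[A,-B]$ are independent, the row $P_0$-property holds exactly when every such $Q$ has full row rank.

**Proposition 2.** *Under* (A), $\operatorname{rank}[A,-B]=n$.

**Proof.** Deleting dependent rows does not affect Definition 1. After this deletion $Q$ has full row and column rank, so it is square. □

**Lemma 3.** *Assume* (A), *and let $(\pi',\pi'')\ne0$ belong to the row space of $[A,-B]$. There is an index $i$ at which exactly one of $\pi_i',\pi_i''$ is negative, and an index at which exactly one is positive.*

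**Proof.** By symmetry it suffices to prove the first claim, and we may assume $m=n$. Following the idea of weak univalence [8], put
$$L_\theta(z)=(A+\theta B)z_+-(B+\theta A)z_-,\qquad 0\le\theta<1,$$
where $z_\pm=\max\{\pm z,0\}$.

Let $\theta>0$ and $L_\theta(z)=L_\theta(z')$. The vectors $u=z_+-z'_+$ and $v=z_--z'_-$ satisfy $u_iv_i\le0$ and $A(u-\theta v)=B(v-\theta u)$. The product
$$(u_i-\theta v_i)(v_i-\theta u_i)=(1+\theta^2)u_iv_i-\theta(u_i^2+v_i^2)$$
is negative unless $u_i=v_i=0$. The column $P_0$-property therefore gives $z=z'$. By invariance of domain and positive homogeneity, $L_\theta$ is a homeomorphism of $\mathbb R^n$. The $R_0$-property bounds $\|L_0(z)\|/\|z\|$ away from zero. Hence $L_0\circ L_\theta^{-1}$ tends to the identity uniformly on bounded sets as $\theta\downarrow0$.

Write $(\pi',\pi'')=(A^{\rm T}h,-B^{\rm T}h)$ and
$$\phi(z)=h^{\rm T}L_0(z)=\pi'^{\rm T}z_++\pi''^{\rm T}z_-.$$
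Let $I$ be the set of indices at which both entries are negative. If the claim fails, then $\phi(z)<0$ implies $z_I\ne0$. For small $\theta$ we have $\phi(L_\theta^{-1}(-h))<0$, so $I$ is nonempty.

The function $\phi$ is negative on the unit sphere of the coordinate subspace $\mathbb R^I$. For small $\theta$, it is therefore negative at all points
$$L_\theta^{-1}\big((1-t)L_\theta(z)-th\big),\qquad z\in\mathbb R^I,\ \|z\|=1,\ 0\le t\le1.$$
The $I$-components of these points contract the sphere to a point within $\mathbb R^I\setminus\{0\}$, which is impossible. □

## 3. The smoothing Gauss–Newton method

Let $p(a,b,\mu)=a+b-\omega$, where $\omega=\sqrt{a^2+b^2+2\mu^2}$. Its partial derivatives are $p_a=1-a/\omega$ and $p_b=1-b/\omega$. Let $\Phi(w,\mu)$ have entries $p(x_j,y_j,\mu)$, and define
$$\rho(w)=Ax-By-q,\qquad H=(\rho,\Phi),\qquad r=\tfrac12\|H\|^2,\qquad g=\nabla_wr.$$
The solutions of (1) are the zeros of the residual $F(w)=H(w,0)$. Superscript $k$ denotes evaluation at $(w^k,\mu_k)$.

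**Algorithm (I)** [14]. The parameters are $\sigma,\alpha,\eta\in(0,1)$ and $\gamma,\mu_0>0$. Start from $w^0$ with $\sigma_0=1$, and repeat the following while $\mu_k>0$.

*Step 1.* Let $d^k$ minimize $\|H^k+\nabla_wH^kd\|$. If $g^k=0$, go to Step 3.

*Step 2 (fast step).* Put $\bar w=w^k+d^k$, $\bar\sigma=\min\{\sigma_k,\|F(\bar w)\|^2\}$ and $\bar\mu=\min\{\bar\sigma,\eta\}\mu_k$. If $r(\bar w,\bar\mu)\le\eta r^k$, take these as $w^{k+1},\sigma_{k+1},\mu_{k+1}$ and skip Step 3.

*Step 3 (safe step).* Put $w^{k+1}=w^k+\lambda_kd^k$, where $\lambda_k$ is the largest $\lambda\in\{1,\alpha,\alpha^2,\dots\}$ with
$$r(w^k+\lambda d^k,\mu_k)\le r^k+\sigma\lambda(g^k)^{\rm T}d^k.\tag{2}$$
If
$$\|g(w^{k+1},\mu_k)\|\le\gamma\mu_k,\tag{3}$$
put $\sigma_{k+1}=\min\{\sigma_k,\|F(w^{k+1})\|^2\}$ and $\mu_{k+1}=\min\{\sigma_{k+1},\eta\mu_k\}$. Otherwise keep $\sigma_k$ and $\mu_k$.

Under (A), the vector $H$ and the columns of $\nabla_wH$ lie in $\operatorname{range}[A,-B]\times\mathbb R^n$. This space has dimension $2n$ by Proposition 2, and the columns span it when $\mu>0$. Thus the direction $d=d(w,\mu)$ of Step 1 is continuous in $w$ and satisfies
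$$\nabla_wH\,d=-H,\qquad g^{\rm T}d=-\|H\|^2.\tag{4}$$

## 4. The lower bound

Let $n=2\ell\ge12$. In this section a vector $x\in\mathbb R^n$ is split into blocks $x_i=(x_i^+,x_i^-)$, $i=1,\dots,\ell$. Define a $0$–$1$ matrix $M$ by
$$(Mx)_i=Ex_i+x_{i-1},\qquad E=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad x_0=0.$$
For a positive integer $R$, our problem is
$$A=M,\qquad B=I,\qquad q=RMe-2f,\qquad f=(1,-1,0,\dots,0).\tag{5}$$

The matrix $M$ is block triangular with positive semidefinite diagonal blocks, so every $Q$ is nonsingular. Also, $x^{\rm T}Mx>0$ for nonzero $x\ge0$. Hence (A) holds. The problem can be solved block by block in $O(n)$ operations.

Put $\varepsilon=1/R$, and assume throughout that $n\varepsilon$ is below a sufficiently small constant. Until Theorem 7 we divide $w$, $\mu$ and $q$ by $R$, so that
$$q=Me-2\varepsilon f,\qquad 0<\mu\le\mu_0\varepsilon.$$
By homogeneity, this preserves Step 1, the acceptance test of Step 2, and the tests (2) and (3). As long as no fast step is accepted and all iterates have $\|F\|\ge\varepsilon$, we have $\sigma_k=1$. Passing (3) then replaces $\mu$ by $\min\{\varepsilon,\eta\mu\}$.

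For $a\in[\frac14,2]$ and $|b|,\mu\le\frac18$, the function $p$ is smooth in $(a,b,\mu^2)$. With $\vartheta=b^2+2\mu^2$,
$$p=b-\frac{\vartheta}{2a}(1+O(\vartheta)),\qquad p_a=\frac{\vartheta}{2a^2}(1+O(\vartheta)),\qquad p_b=1+O(|b|).\tag{6}$$
Since $\|M\|\le3$, points $w,w'$ whose coordinates lie in this range satisfy
$$\|H(w,\mu)-F(w')\|+\|g(w,\mu)-g(w',0)\|\le C\big(\|w-w'\|+\sqrt n\,\mu^2\big).\tag{7}$$

We first construct a segment of almost stationary points. Set
$$\nu=(2\varepsilon)^{3^{\ell-5}}\le8\varepsilon^3.$$

**Lemma 4.** *There are points $\hat w(s)=(\hat x,\hat y)$, $s\in[\frac14,\frac12]$, with the following properties.*

(i) *We have $\hat x_i=(1,1)+O(\varepsilon)$ for $i<\ell$, and $\hat x_\ell=(\beta+s,\beta-s)$ with $\beta=1+O(\varepsilon)$. The number $\beta$, all coordinates outside $\hat x_\ell$, and $F(\hat w(s))$ are independent of $s$.*

(ii) *Both $\hat y$ and $\rho(\hat w(s))$ are within $O(\varepsilon^{3/2})$ of $\varepsilon f$. The last five blocks of $\hat y$ vanish.*

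(iii) $2\nu\le\|g(\hat w(s),0)\|\le12\nu$.

**Proof.** In the orthonormal coordinates $(x_i^+\pm x_i^-)/\sqrt2$, we have $M=\operatorname{diag}(2I+S,S)$, where $(Sv)_i=v_{i-1}$. Let $N=\operatorname{diag}((2I+S)^{-1},S^{\rm T})$. From these formulas:

- $\|N\|\le1$ and $M^{\rm T}f=0$;
- $MNv=v$ if $f^{\rm T}v=0$, and $M^{\rm T}N^{\rm T}v=v$ if $v_\ell=0$;
- $(N^{\rm T}v)_i$ depends only on the blocks $v_j$ with $j\ge i-1$;
- the two entries of $(Nv)_\ell$ are equal.

Let $\Pi$ be the projection onto the first $\ell-5$ blocks. Consider the affine space of pairs $(y,\rho)$ with
$$\Pi y=y,\qquad \Pi\rho=\rho,\qquad f^{\rm T}(y+\rho)=4\varepsilon.$$
Attach to each pair the vector $x=e+N(y+\rho-2\varepsilon f)$, so that $Mx-y-q=\rho$.

Minimize $r((x,y),0)$ over the pairs with $\|(y,\rho)\|\le3\varepsilon$. On this set, (6) gives $2r=\|(y,\rho)\|^2(1+O(\varepsilon))$. The point of the affine space nearest the origin is $(\varepsilon f,\varepsilon f)$, of norm $2\varepsilon$. By Pythagoras' theorem, a minimizer is within $O(\varepsilon^{3/2})$ of that point. In particular, the norm constraint is inactive.

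At this minimizer, let $\zeta$ and $\zeta'$ have entries $pp_a$ and $pp_b$. Both vanish in the last five blocks. The Lagrange conditions are
$$\rho+\Pi N^{\rm T}\zeta=tf=\zeta'+\Pi N^{\rm T}\zeta$$
for some real $t$. Thus $\zeta'=\rho$, and (6) gives $|\zeta|\le|\rho|^3$ entrywise.

Put $T_i=\|(\rho_i,\dots,\rho_\ell)\|$. Then $T_1\le2\varepsilon$, and for $i\ge2$,
$$T_i\le\|(\zeta_{i-1},\dots,\zeta_\ell)\|\le T_{i-1}^3.$$
The $y$-part of $g$ is $\zeta'-\rho=0$. Its $x$-part is
$$M^{\rm T}\rho+\zeta=M^{\rm T}(I-\Pi)N^{\rm T}\zeta,$$
of norm at most $3T_{\ell-5}^3\le3\nu$.

Obtain $\hat w(s)$ by adding $(\nu+s,\nu-s)$ to $x_\ell$. Since $y_\ell=0$, this leaves $\Phi(\cdot,0)$, $\zeta$ and $\zeta'$ unchanged. It changes $\rho$ only in the last block, which becomes $(2\nu,2\nu)$. The three assertions follow. □

For $0<\mu\le\mu_0\varepsilon$, let $\mathcal B(s,\mu)$ be the closed ball of radius $\mu^4$ about $\hat w(s)$. By Lemma 4, (6) and (7),
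$$\varepsilon\le\|F(w)\|\le3\varepsilon,\qquad \varepsilon\le\|H(w,\mu)\|\le3\varepsilon\qquad(w\in\mathcal B(s,\mu)).\tag{8}$$
On this ball the search direction is very long and is concentrated in the last block. Write $X_j=(x_\ell^+)^{-j}+(x_\ell^-)^{-j}$.

**Lemma 5.** *Let $w\in\mathcal B(s,\mu)$, $d(w,\mu)=(u,v)$ and $Z=|u_\ell^+|$. Then*

(i) $Z\ge c\mu^{-10}$, $\ u_\ell^-=-u_\ell^+(1+O(\mu^2))$ *and* $\|v_\ell\|\le C\mu^2Z$;

(ii) $\|(u_{\ell-1},v_{\ell-1})\|\le C\mu^2Z$, *and* $\|(u_i,v_i)\|\le C\mu^4Z$ *for* $i\le\ell-2$;

(iii) $Z=\Sigma_\mu(\mu^2X_2)^{-1}(1+O(n\mu^2))$, *where $\Sigma_\mu>0$ is independent of $s$ and $w$.*

**Proof.** Define entrywise $\kappa=p_a/p_b$ and $h=\rho+p/p_b$. By (4),
$$(M+\operatorname{diag}\kappa)u=-h,\qquad v=-\kappa u-p/p_b.\tag{9}$$
By (6) and Lemma 4, we have entrywise
$$c\mu^2\le\kappa\le C\varepsilon^2,\qquad h=2\varepsilon f+O(\varepsilon^{3/2}).$$
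In the last five blocks $|y|\le\mu^4$, so there
$$\kappa=\mu^2x^{-2}(1+O(\mu^2)),\qquad p=-\mu^2x^{-1}(1+O(\mu^2)).\tag{10}$$

Put $J=\operatorname{diag}(1,-1)$, $z_i=(-1)^iJu_i$ and $z_0=0$. The first equation of (9) becomes
$$z_i=P_i\big(z_{i-1}+(-1)^{i-1}Jh_i\big),\qquad
P_i=\frac1{\kappa_i^++\kappa_i^-+\kappa_i^+\kappa_i^-}\begin{bmatrix}1+\kappa_i^-&1\\1&1+\kappa_i^+\end{bmatrix}.\tag{11}$$
The entries of $P_i$ are at least $c\varepsilon^{-2}$, and at least $c\mu^{-2}$ in the last five blocks. Since $Jh_1=(2\varepsilon,2\varepsilon)+O(\varepsilon^{3/2})$, both entries of $z_1$ exceed $1$.

Inductively, for $i\ge2$ the bracket in (11) equals $z_{i-1}(1+O(\varepsilon))$ entrywise. Each entry of $z_i$ therefore exceeds $z_{i-1}^++z_{i-1}^-$, and in the last five blocks it does so by a factor of at least $c\mu^{-2}$. The two rows of $P_\ell$ agree up to factors $1+O(\mu^2)$. This proves the claims about $u$ in (i) and (ii). All entries of $u$ have modulus at least $1$, so (9) gives $|v|\le|u|$ entrywise. The bound on $v_\ell$ follows from (10).

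For (iii), let $\Sigma=z_{\ell-1}^++z_{\ell-1}^-\ge c\mu^{-8}$. By (10) and (11),
$$Z=\Sigma(\mu^2X_2)^{-1}(1+O(\mu^2)).$$
Let $\Sigma_\mu$ be the value of $\Sigma$ at $\hat w(s)$. It does not involve the last block, so it is independent of $s$.

Moving from $\hat w(s)$ to $w$ changes each entry of $\kappa$ and $h$ by $O(\mu^4)$. Hence each entry of $P_i$ changes by a factor $1+O(\mu^2)$. If $\tau_i$ is the largest relative change in an entry of $z_i$, then (11) gives
$$\tau_1\le C\mu^2,\qquad \tau_i\le(1+C\varepsilon)\tau_{i-1}+C\mu^2.$$
Since $n\varepsilon\le1$, we obtain $\tau_{\ell-1}\le Cn\mu^2$. □

Next we locate the threshold of the line search. Define
$$\varphi(s)=\frac{(1+\chi)^2}{1+\chi^2},\qquad \chi=\Big(\frac{\beta-s}{\beta+s}\Big)^2.$$
On $[\frac14,\frac12]$ we have $\frac1{10}\le\chi\le\frac25$ and $\chi'\le-c$. Consequently
$$1\le\varphi\le2,\qquad(\log\varphi)'\le-c.\tag{12}$$

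**Lemma 6.** *For each $\mu\in(0,\mu_0\varepsilon]$ there is $\Lambda_\mu>0$ such that, for all $s$ and all $w\in\mathcal B(s,\mu)$, the following hold for an iteration from $(w,\mu)$.*

(i) *The fast step is rejected.*

(ii) *Every $\lambda\in(0,1]$ satisfying* (2) *has $\lambda\|d\|\le C\mu^6$.*

(iii) *For $\lambda\in(0,1]$, condition* (2) *holds if $\lambda\le\Lambda_\mu\varphi(s)\exp(-Cn\mu)$, and fails if $\lambda\ge\Lambda_\mu\varphi(s)\exp(Cn\mu)$.*

**Proof.** (i) By Lemma 5(i), one entry of $x_\ell+u_\ell$ is below $-1$. Since $p(a,b,\bar\mu)\le a$ for every $\bar\mu$, we get $r(w+d,\bar\mu)\ge\frac12>r(w,\mu)$.

(ii) Put $t=\lambda Z$. For each of the $n$ scalar pairs, indexed here by $j$, let
$$\delta_j(\lambda)=(1-\lambda)\Phi_j(w,\mu)-\Phi_j(w+\lambda d,\mu).$$
By (4), this is the remainder in the linear expansion of the convex function $\omega$. It is nonnegative and convex in $\lambda$, and it vanishes at $0$. Expanding $\|H(w+\lambda d,\mu)\|^2$ shows that (2) is equivalent to
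$$\Gamma(\lambda):=\sum_j\big(\delta_j^2-2(1-\lambda)\Phi_j\delta_j\big)\le\lambda(2-2\sigma-\lambda)\|H\|^2,\tag{13}$$
where $\Phi$ and $H$ are evaluated at $(w,\mu)$.

Concavity of the square root gives $\delta_j\le\lambda^2(u_j^2+v_j^2)/(2\omega_j)$. Outside the last block, Lemma 5(ii) and (10) therefore imply
$$\delta_j\le C\mu^4t^2,\qquad |\Phi_j|\delta_j\le C\mu^6t^2.\tag{14}$$

For the last block, we use the second derivative of $\omega$ at $(a,b)$ in the direction $(u_j,v_j)$, which is
$$\omega^{-3}\big[(av_j-bu_j)^2+2\mu^2(u_j^2+v_j^2)\big].$$
If $t\le\frac18$, then along the step $a=x_j+O(t)$ lies in $[\frac14,2]$ and $b=O(\mu^2)$. The first term in the bracket is $O(\mu^4Z^2)$. Hence
$$\delta_j=\mu^2t^2x_j^{-3}(1+O(t+\mu^2))\quad\text{and}\quad\delta_j\ge c\mu^2t^2\qquad(t\le\tfrac18).\tag{15}$$
Convexity then gives $\delta_j\ge c\mu^2t$ for $t\ge\frac18$.

In the last block $\Phi_j\le-c\mu^2$, so both terms of the summand in (13) are nonnegative. The second is at least $c\mu^4t^2$ when $t\le\frac18$, since then $\lambda\le\frac12$. The first is at least $c\mu^4t^2$ when $t\ge\frac18$. As $n\mu^2$ is small, (14) yields
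$$\Gamma(\lambda)\ge c\mu^4t^2\qquad(0<\lambda\le1).$$
Thus (13) forces $c\mu^4t^2\le2t/Z$. Lemma 5 gives $\|d\|\le CZ$, and so
$$\lambda\|d\|\le Ct\le C\mu^{-4}Z^{-1}\le C\mu^6.\tag{16}$$

(iii) By (16), condition (2) fails when $t>\mu$. When $t\le\mu$, we have $\lambda\le\mu$, and (10), (14) and (15) give
$$\Gamma(\lambda)=2\mu^4t^2X_4(1+O(\mu)).$$
In this range (13) takes the form
$$\lambda(1+O(\mu))\le\Lambda:=\frac{(1-\sigma)\|H\|^2}{\mu^4Z^2X_4}.$$
The range includes all $\lambda\le2\Lambda$, because $\Lambda Z\le C\mu^6$.

By (7) and (8), $\|H\|=\|F(\hat w(s))\|(1+O(n\mu))$. Also $X_2^2/X_4=\varphi(s)(1+O(\mu^4))$. Lemma 5(iii) now gives
$$\Lambda=\Lambda_\mu\varphi(s)(1+O(n\mu)),\qquad \Lambda_\mu=(1-\sigma)\|F(\hat w(s))\|^2/\Sigma_\mu^2.$$
The number $\Lambda_\mu$ is independent of $s$ by Lemma 4(i). □

We state the main result in the original scale.

**Theorem 7.** *Fix $\sigma,\alpha,\eta\in(0,1)$ and $\gamma,\mu_0>0$. There is a constant $C_0\ge1$ such that the following holds for every even $n\ge12$ and every integer $R\ge C_0n$. Problem* (5) *satisfies* (A), *and there is a nonempty open set of starting points, all with $\|w^0\|_\infty\le2R$ and $\|F(w^0)\|\le3$, from which Algorithm* (I) *gives*
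$$\|F(w^k)\|\ge1\qquad\text{for all }\ 0\le k\le(R/2)^{3^{n/2-5}}.$$

**Proof.** We work in the scaled variables. Put $\theta_0=\mu_0\varepsilon$ and $\theta_{k+1}=\min\{\varepsilon,\eta\theta_k\}$. Let $K$ be the first index with $\theta_K\le24\nu/\gamma$. Then $K\ge1$ and $\theta_K\ge24\eta\nu/\gamma$. We shall arrange that $\mu_k=\theta_k$ for $k\le K$.

*Choice of $s$.* Call $s$ bad for $k$ if a power of $\alpha$ lies in the closed interval between the two thresholds of Lemma 6(iii) with $\mu=\theta_k$. By (12), only $O(1)$ powers can occur as $s$ varies, and each excludes an interval of length $O(n\theta_k)$. The bad values for all $k$ thus have total measure at most
$$Cn\sum_k\theta_k\le Cn\varepsilon<\tfrac14.$$
Fix an $s\in[\frac14,\frac12]$ that is bad for no $k$, and write $\mathcal B_k=\mathcal B(s,\theta_k)$. With $\mu=\theta_k$, the line search returns the same step size $\lambda_k$ at every point of $\mathcal B_k$.

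*Construction of the starting point.* Set $w^K=\hat w(s)$ and proceed backwards. Given $w^{k+1}\in\mathcal B_{k+1}$, consider the continuous map
$$w\longmapsto w^{k+1}-\lambda_kd(w,\theta_k),\qquad w\in\mathcal B_k.$$
By Lemma 6(ii), its values lie within $\eta^4\theta_k^4+C\theta_k^6<\theta_k^4$ of $\hat w(s)$. Brouwer's theorem gives a fixed point $w^k$ in the interior of $\mathcal B_k$, and
$$w^{k+1}=w^k+\lambda_kd(w^k,\theta_k).\tag{17}$$

Put $\mu_*=\eta\nu/\gamma$. Let $\mathcal U$ consist of all $w^0$ whose orbit under (17) satisfies $w^k\in\operatorname{int}\mathcal B_k$ for $k<K$ and $\|w^K-\hat w(s)\|<\mu_*^4/2$. This set is open, and we have just shown that it is nonempty.

For such an orbit and $k<K$, we have $w^{k+1}\in\mathcal B_k$. By (7) and Lemma 4(iii),
$$\|g(w^{k+1},\theta_k)\|\le12\nu+C\sqrt n\,\theta_k^2<\gamma\theta_k.$$
So (3) holds. Fast steps are rejected by Lemma 6(i), and $\|F\|\ge\varepsilon$ by (8). By induction, Algorithm (I) follows (17) with $\mu_k=\theta_k$ up to iteration $K$.

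*The stall.* For $w\in\mathcal B(s,\mu_*)$ and $\mu\le\theta_K$, the same estimates give
$$\|g(w,\mu)\|\ge2\nu-C\sqrt n\,\nu^2\ge\nu.$$
At such a point, (3) can hold only if $\mu_k\ge\nu/\gamma$. Therefore $\mu_*\le\mu_k\le24\nu/\gamma$ for as long as the iterates after $K$ remain in $\mathcal B(s,\mu_*)$.

During this time $\mathcal B(s,\mu_*)\subseteq\mathcal B(s,\mu_k)$. By Lemma 6, every step is a safe step of length at most $C\nu^6$. Leaving the ball takes at least
$$\frac{\mu_*^4}{2C\nu^6}\ge c\nu^{-2}>\nu^{-1}$$
steps. By (8), $\|F(w^k)\|\ge\varepsilon$ for all $k\le\nu^{-1}$. Multiplying by $R$ completes the proof. □

**Remark.** (1) The set $\mathcal U$ is very small and is obtained nonconstructively. We claim no doubly exponential bound for random starting points, or for starting points with short binary encodings.

(2) The proof also shows that a small $\mu_k$ is a poor stopping criterion. It becomes doubly exponentially small while the residual is still at least $1$.

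## 5. The upper bound

In this section, (A) holds and $A,B,q$ have integer entries of modulus at most $R$, where $R\ge\max\{m,2\}$. Subscripts again denote scalar coordinates.

For an integer matrix, the product of the squares of the nonzero singular values is a positive integer. If the matrix has rank at most $2n$ and norm $R^{O(1)}$, its nonzero singular values are therefore at least $R^{-O(n)}$.

**Lemma 8.** *Let $\|w\|\le W$, where $1\le W\le R^{O(n)}$, and suppose that $\|F(w)\|\ge1/R$. Then*
$$\|g(w,0)\|\ge R^{-O(n^23^{n/2})}.$$

**Proof.** All functions are evaluated at $\mu=0$. Let $\pi=(\pi',\pi'')$ have entries $pp_a$ and $pp_b$, taken as zero when $p=0$. Then
$$g=[A,-B]^{\rm T}\rho+\pi,$$
so $\pi$ is within $\|g\|$ of the row space $\mathcal L$ of $[A,-B]$.

Since $p_a+p_b\ge2-\sqrt2$, we have $\|\Phi\|\le C\|\pi\|$. Since $\rho$ lies in the range of $[A,-B]$, we have $\|\rho\|\le R^{O(n)}(\|g\|+\|\pi\|)$. So either $\|g\|\ge R^{-O(n)}$ and we are done, or $\|\pi\|\ge R^{-O(n)}$. Assume the latter.

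If $\Phi_i\ne0$, both $\pi_i'$ and $\pi_i''$ have the sign of $\Phi_i$. Write their moduli as $6W\exp(-a_i)$ and $6W\exp(-b_i)$, ordered so that $a_i\le b_i$. The identity $p_ap_b=p^2/(2\omega^2)$ and the bounds $p_a,p_b\le2$ show that the smaller modulus is at least the cube of the larger divided by $32W^2$. The larger is at most $5W$. Hence
$$0<a_i\le b_i\le3a_i.$$
Let $a_*=\min a_i=O(n\log R)$, and write $\|g\|=6W\exp(-b_*)$, allowing $b_*=\infty$. We may assume $b_*>a_*$.

We need a rounding property. There is $\Theta=R^{O(n)}$, $\Theta>1$, such that, if $\pi$ is within $t$ of $\mathcal L$, then some vector of $\mathcal L$ is within $\Theta t$ of $\pi$ and vanishes at every coordinate where $\pi$ has modulus at most $t$. To see this, let $[A,-B]^{\rm T}h$ be the projection of $\pi$ onto $\mathcal L$. Project $h$ onto the kernel of the rows of $[A,-B]^{\rm T}$ belonging to those coordinates, and apply the singular value bound.

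Take $\tau\in[a_*,b_*)$ such that $[\tau,\tau+\log\Theta]$ contains none of the numbers $a_i,b_i,b_*$. Apply the rounding property with $t=6W\exp(-\tau)/\Theta$. Each coordinate of $\pi$ has modulus below $t$ or above $\Theta t$. The resulting vector of $\mathcal L$ is nonzero, keeps the signs of the large coordinates, and vanishes on the others. By Lemma 3, the inequalities $a_i<\tau<b_i$ hold for some $i$ with $\Phi_i>0$ and for some $i$ with $\Phi_i<0$.

One of these two sign classes has at most $n/2$ members. Thus $[a_*,b_*)$ is covered by at most $n/2$ intervals $[a_i,3a_i]$ and an exceptional set of measure at most $\Delta=(2n+1)\log\Theta$. Integrating $1/(\tau+\Delta)$ gives
$$\log\frac{b_*+\Delta}{a_*+\Delta}\le\frac n2\log3+1.$$
Since $\Delta=O(n^2\log R)$, we obtain $b_*=O(n^23^{n/2}\log R)$. □

**Theorem 9.** *Assume* (A). *Let $A,B,q$ be integral, let $R\ge\max\{m,2\}$ bound the moduli of their entries, and let $\|w^0\|_\infty\le R$. Let $T$ be the first index with $\|F(w^T)\|\le1/R$.*

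(a) *For Algorithm* (I), $\ T\le R^{O(n^33^{n/2}+n\log R)}$.

(b) *If* (3) *is replaced by $\|H(w^{k+1},\mu_k)\|\le\gamma\mu_k$, then $T\le R^{O(n^2+n\log R)}$.*

**Proof.** Following the boundedness argument in [14, Theorem 10], put $U_k=\|H^k\|+\sqrt{2n}\,\mu_k$. The function $p$ is $\sqrt2$-Lipschitz in $\mu$. Hence $\|F(w^k)\|\le U_k$, and safe steps do not increase $U_k$. A fast step multiplies $U_k$ by at most $\sqrt\eta$. Since $U_0=R^{O(1)}$, there are $O(\log R)$ fast steps before $T$.

We next bound the iterates. Minimize $\|Ax-By\|_\infty$ over nonnegative $(x,y)$ that have coordinate sum $1$ and are supported in a fixed complementary set. The minimum is positive by the $R_0$-property. It is the value of a linear program in $n+1$ variables, so it is at least $R^{-O(n)}$ by Cramer's rule. Apply this bound, by homogeneity, to $((x-y)_+,(x-y)_-)$, and use the inequality $(2-\sqrt2)|\min\{a,b\}|\le|p(a,b,0)|$ from [13]. This gives $\|w\|\le R^{O(n)}(\|F(w)\|+\|q\|)$ for all $w$, and so $\|w^k\|\le R^{O(n)}$.

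The function $p^2$ is positively homogeneous of degree two and smooth away from the origin of $\mathbb R^3$. Its gradient is therefore globally Lipschitz. It follows that $g(\cdot,\mu)$ has Lipschitz constant $L=R^{O(1)}$, and that $\|g(w,\mu)-g(w,0)\|\le C\sqrt n\,\mu$.

(a) Consider iterations with $k+1<T$, so that $\sigma_{k+1}\ge R^{-2}$. If (3) holds, then $\|g(w^{k+1},0)\|\le C\sqrt n\,\mu_k$, and Lemma 8 bounds $\mu_k$, and hence $\mu_{k+1}$, from below. Each of the $O(\log R)$ fast steps multiplies $\mu_k$ by at least $\min\{R^{-2},\eta\}$. Therefore
$$\mu_k\ge\underline\mu:=R^{-O(n^23^{n/2}+\log R)}\qquad(k<T).\tag{18}$$

Delete dependent rows of $[A,-B]$, so that $Q$ is square. Then $\det Q$ is an integer combination of the monomials $\prod_{i\in I}D_{ii}\prod_{i\notin I}\bar D_{ii}$. It has constant nonzero sign for positive $D,\bar D$, and each coefficient is a limit of its values. So its nonzero coefficients all have the same sign. Since $\mu^2/\omega^2\le p_a,p_b\le2$, Cramer's rule and (4) give
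$$\|d^k\|\le V\|H^k\|,\qquad V=R^{O(n^2)}\underline\mu^{-2n}.$$

Condition (2) thus holds whenever $\lambda\le2(1-\sigma)/(LV^2)$. Every safe step consequently satisfies
$$\|H(w^{k+1},\mu_k)\|\le\Big(1-\frac{c}{LV^2}\Big)\|H^k\|.$$
If the step leaves $\mu_k$ unchanged, then
$$\gamma\underline\mu<\|g(w^{k+1},\mu_k)\|\le R^{O(1)}\|H^k\|,$$
so $U_k$ falls by at least $R^{-O(1)}\underline\mu/V^2$. Every other iteration multiplies $\mu_k$ by at most $\eta$. Hence
$$T\le(R^n/\underline\mu)^{O(n)},\tag{19}$$
and (a) follows from (18).

(b) Passing the new test gives $1/R<\|F(w^{k+1})\|\le(\gamma+\sqrt{2n})\mu_k$. Thus (18) holds with $\underline\mu=R^{-O(\log R)}$. Failing the test gives $\|H^k\|>\gamma\underline\mu$. The proof of (19) is otherwise unchanged. □

**Corollary 10.** *Fix the parameters and an integer $j\ge2$. Let $T(n)$ be the largest number of iterations that Algorithm* (I) *needs to reach $\|F\|<1$, over all integer problems satisfying* (A) *and all starting points, with $m$ and the moduli of all entries of $A,B,q,w^0$ at most $n^j$. Then, as $n\to\infty$ through even values,*
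$$\log_3\log T(n)=\frac n2+O(\log n).$$

**Proof.** Apply Theorem 7 with $R=\lfloor n^j/3\rfloor$ and Theorem 9(a) with $R=n^j$. □

## 6. Final remarks

The convergence theorem of [14] cannot be strengthened to a singly exponential iteration bound that is uniform over bounded starting points, even for square problems with $0$–$1$ matrices. Under (A), a residual test of the kind used in noninterior path following [3] removes the second exponential.

Xiu and Zhang also ask whether their method solves (1) under a monotonicity assumption. For column monotonicity and $m=n+1$, a simple example shows that it need not. Take the equations
$$x_1+y_1=R,\qquad \delta x_1=\delta R,\qquad x_j=y_j\quad(j=2,\dots,n),$$
with $\delta>0$. They satisfy $u^{\rm T}v=\frac12\|(u,v)\|^2$ whenever $Au=Bv$, and the unique solution of (1) has $(x_1,y_1)=(R,0)$.

Step 1 treats the first pair separately. Divide by $R$, and first set $\delta=\mu=0$. The map $w\mapsto w+d$ on this pair is then Newton's map near the regular root $(0,1)$, so it sends a small closed disc about that point into its interior. By continuity, the same holds for all small $\delta$ and $\mu$. Damped steps stay in the disc by convexity. For small $\delta$ and large $R$, iterates that start in the disc therefore never approach the solution.

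Two questions remain. What is the exact worst case when the starting point has polynomial encoding length? Is the expected number of iterations from a random starting point singly exponential under (A)?
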